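# Bayes D-Optimal Designs for Large $2^k$ Logit Experiments and the Efficiency of the EW Surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find designs whose Bayes D-efficiency tends to one for $2^k$ experiments under the logit link, as $k\to\infty$. The priors are independent and log-concave, no factor dominates, and the prior means of the main effects can offset the intercept with a margin. Two cases are solved. For an intercept of moderate size, the problem reduces to a concave problem for one distribution on the line, and evenly spread interactions of bounded order with prior mean zero are allowed. For main-effects models with growing prior variance and a normal or comparatively narrow intercept prior, the solution is explicit up to two scalars, even for a large intercept. In both cases we obtain the best limiting Bayes efficiency of designs that asymptotically maximize the determinant of the expected information (EW designs). In the second case with identical slope priors, it equals $1$ for $r\le1$ and $\sqrt r\,e^{(1-r)/2}$ for $r>1$, where $r$ is an explicit variance ratio. When the prior variance grows, we also find the number of runs needed, up to logarithmic factors.

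*Key words and phrases:* Bayes D-optimality, binary response, EW D-optimal design, fractional factorial design, logit link, uniform design.

## 1. Introduction

We seek efficient designs for experiments with many two-level factors and a binary response. The information matrix depends on the unknown coefficients, and a standard remedy is to maximize its expected log-determinant under a prior (Chaloner and Verdinelli (1995)). With $k$ factors, this means optimizing an integral of dimension at least $k+1$ over $2^k$ proportions.

Yang, Mandal and Majumdar (2016) found this expensive already for $k=4$. Following a suggestion in Atkinson, Donev and Tobias (2007), they maximized the determinant of the expected information instead. They called the result an EW D-optimal design and recommended it on the strength of simulations. The criterion has since been used for multinomial responses (Bu, Majumdar and Yang (2020)) and mixed factors (Lin, Huang and Yang (2025)). On the other hand, Waite (2018) gave a numerical example with continuous factors in which the EW design is much less robust than a Bayes design. We know of no theorem that says when the surrogate works for large $k$.

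Such a theorem requires knowing the Bayes optimum. Analytic results on Bayes designs mostly concern very few parameters (Chaloner (1993), Braess and Dette (2007)). For several factors the methods are numerical (Woods et al. (2006), Gotwalt, Jones and Steinberg (2009)).

A motivating example comes from Yang, Mandal and Majumdar (2016). The intercept is $U(-3,3)$ and the slopes are $U(0,3)$. For $k=3$ they report Bayes efficiencies of 99.98% for the symmetric EW design and 94.39% for the uniform design. We show that these efficiencies tend to 100% and 50% as $k$ grows. Now shift the intercept by a fraction $\alpha<1$ of the sum of the mean slopes. The symmetric EW design remains asymptotically optimal exactly when $\alpha\le1/\sqrt2$. At $\alpha=0.95$, every EW design has efficiency below 5% for large $k$.

These statements follow from an asymptotic solution of the Bayes problem itself, for the logit link and the priors described in Section 2. Section 3 gives the optimal value and designs that attain it. Section 4 treats the number of runs, and Section 5 the efficiency of EW designs. Examples are in Section 6 and limitations in Section 7. Proofs are in the Supplementary Materials that follow the references.

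## 2. Preliminary Setup

A design $p$ is a probability distribution on $\{-1,1\}^k$. We write $E_p$ for an average over the design and $E$ for the prior expectation. The model has $d+1$ terms $x_S=\prod_{i\in S}x_i$, including the intercept (index $0$) and all main effects. Put
$$f(x)=(x_S)_S,\qquad \eta(x)=\beta'f(x),\qquad \nu(\eta)=\frac1{2+e^\eta+e^{-\eta}} .$$
The information matrix is $M(p,\beta)=E_p[\nu(\eta)ff']$. The Bayes and EW criteria, per parameter, are
$$\phi(p)=\frac{E\log|M(p,\beta)|}{d+1},\qquad \psi(p)=\frac{\log|EM(p,\beta)|}{d+1}.$$
Their maxima are $\phi^*$ and $\psi^*$. The Bayes efficiency of $p$ is $\operatorname{eff}(p)=\exp\{\phi(p)-\phi^*\}$.

Let $\beta_S$ have mean $\mu_S$ and variance $\sigma_S^2$. Put $g_S=\beta_S-\mu_S$ and $\mu=(\mu_1,\dots,\mu_k)'$. We consider a sequence of problems with $k\to\infty$. There are a scale $R=R_k\in[1,\sqrt k]$ and a constant $C_0$ such that, with $\varepsilon=R/\sqrt k$, the following hold.

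- **(A1)** The $\beta_S$ are independent and have log-concave densities.
- **(A2)** Each term involves at most $C_0$ factors, each factor appears in at most $C_0d/k$ terms, and interactions have prior mean zero.
- **(A3)** For each factor, $|\mu_i|\le C_0\varepsilon$ and $\sum_{S\ni i}\sigma_S^2\le C_0\varepsilon^2$. Also $\sum_{S\ne\emptyset}\sigma_S^2\ge R^2/C_0$ and $\sigma_0\le C_0R$.
- **(A4)** $\sum_{i=1}^k|\mu_i|\ge|\mu_0|+k\varepsilon/C_0$.

Uniform and normal priors satisfy (A1). The prior variance of $\eta(x)$ is $\tau^2=\sum_S\sigma_S^2$, which is of order $R^2$. Slope priors that do not change with $k$ correspond to $R=\sqrt k$, and a bounded total signal to $R=1$. Assumption (A4) lets the design move the mean linear predictor
$$h(x)=\mu_0+\mu'x$$
to either side of zero. The theorems assume (A1)–(A4) and one of two cases.

- **Case I.** $|\mu_0|\le C_0R$.
- **Case II.** The model has main effects only, $R\to\infty$, and either $\beta_0$ is normal or $\sigma_0=o(R)$.

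For $m\in(-1,1)^k$, let $\pi_m$ be the design with independent factors and $E_{\pi_m}x=m$. When interactions are present we use only $m=0$. With $m_S=\prod_{i\in S}m_i$, define
$$\ell(m)=\frac1{d+1}\sum_{i=1}^k\log(1-m_i^2),\qquad Y_m=g_0+\sum_{i=1}^kg_im_i,\qquad v_m=\sum_{S\ne\emptyset}\sigma_S^2(1-m_S^2).$$
Then
$$\eta(x)=h(x)+Y_m+g'\{f(x)-f(m)\}.$$
The error $Y_m$ is shared by all runs. The last term varies between runs and has average variance $v_m$ under $\pi_m$. The shared fraction of the variance is $\rho_m=\operatorname{Var}(Y_m)/\tau^2=1-v_m/\tau^2$.

Let $\nu_v$ be the convolution of the logistic density $\nu$ with $N(0,v)$. For a distribution $Q$ on the line, put
$$J_m(Q)=E\log\int\nu_{v_m}(Y_m+t)\,Q(dt).$$

## 3. Bayes D-Optimal Designs

### 3.1 Characterization of the optimal value

**Theorem 3.1.** *In Case I, $\phi^*=\sup_QJ_0(Q)+o(1)$.*

The right side is a Bayes design problem for a single location parameter. The priors of the slopes and interactions enter it only through the number $v_0$.

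For Case II, define
$$G(\rho,V)=-\tfrac12\log V-\frac{\rho}{2V},\qquad G_B(\rho)=G(\rho,\max\{\rho,1-\rho\}).$$
Let $m_B$ maximize $\ell(m)+G_B(\rho_m)$ subject to $h(m)=0$, and write $\rho_B=\rho_{m_B}$.

**Theorem 3.2.** *In Case II,*
$$\phi^*=-\tfrac12\log(2\pi\tau^2)+\ell(m_B)+G_B(\rho_B)+o(1).$$
*The coordinates of $m_B$ are determined by two scalars $\lambda$ and $a\in[0,1]$ through*
$$\frac{m_i}{1-m_i^2}+a\,\frac{(k+1)\sigma_i^2}{\tau^2}\,m_i=\frac{\lambda\mu_i}{\varepsilon}.\tag{1}$$

**Remark 3.1.** Maximizing $J_m$ is the population version of mixture maximum likelihood, whose link with one-parameter design was noted by Lindsay (1983). It is also the variational problem of rate-distortion theory (Blahut (1972)), and the change in $G_B$ at $\rho=1/2$ is the familiar threshold for a Gaussian source. What is new here is the reduction of the factorial problem to this one.

### 3.2 Algorithm for generating an asymptotically optimal design

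Let $\mathcal I=[-R\log^2k,\,R\log^2k]$. The design $q(m,Q)$ is the distribution of the output of the following steps.

1. With probability $1/\log k$, output a draw from $\pi_m$ and stop.
2. Draw $t$ from $Q$ and move it to the nearest point of $\mathcal I$. With probability $1/\log k$, replace it by a uniform draw from $\mathcal I$.
3. Put $m(t)=m+\{t-h(m)\}\mu/\|\mu\|^2$.
4. Draw $x$ from $\pi_{m(t)}$ until $|h(x)-t|\le R/\log k$, and output $x$.

**Theorem 3.3.** *In Case I, take $m=0$ and any $Q$ with $J_0(Q)\ge\sup J_0-o(1)$. In Case II, take $m=m_B$ and $Q=N(0,\max\{2\rho_B-1,0\}\tau^2)$. Then $\operatorname{eff}(q(m,Q))\to1$. Step 4 needs $O(\log k)$ draws on average.*

## 4. Fractional Factorial Designs

The design $q(m,Q)$ has full support, but a small random fraction of it is enough.

**Theorem 4.1.** *In either case, the following hold.*

*(i) There is a constant $A$ such that $n\ge dR\log^Ak$ independent draws from the design of Theorem 3.3 form an $n$-run design whose efficiency tends to one in probability.*

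*(ii) If $R\to\infty$, every sequence of designs with $o(dR)$ support points has efficiency tending to zero.*

## 5. Efficiency of EW D-Optimal Designs

Let $\omega(t)=E\nu_{v_0}(g_0+t)$, and let $t_E$ be its unique mode. In Case I put $m_E=0$. In Case II let $m_E$ maximize $\ell(m)$ subject to $h(m)=0$, and write $\rho_E=\rho_{m_E}$. With $\delta_t$ the point mass at $t$, define $\mathcal E_k$ by
$$\log\mathcal E_k=\begin{cases}J_0(\delta_{t_E})-\sup_QJ_0(Q)&\text{in Case I},\\[2pt] \ell(m_E)+G(\rho_E,1-\rho_E)-\ell(m_B)-G_B(\rho_B)&\text{in Case II}.\end{cases}$$

**Theorem 5.1.** *In either case, the following hold.*

*(i) If $\psi(p)\ge\psi^*-o(1)$, then $\operatorname{eff}(p)\le\mathcal E_k+o(1)$. This covers every EW D-optimal design.*

*(ii) The design $q=q(m_E,\delta_{t_E})$ has $\psi(q)\ge\psi^*-o(1)$ and $\operatorname{eff}(q)=\mathcal E_k+o(1)$.*

*(iii) Suppose the model has main effects only, and the factors form classes of size at least $k/C_0$ with identical priors within each class. Then every EW D-optimal design that is invariant under permutations within classes has efficiency $\mathcal E_k+o(1)$.*

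By concavity of $\psi$, averaging any EW D-optimal design over these permutations gives a design as in (iii). We call such a design *symmetric*.

**Corollary 5.1.**

*(a) In Case I with $\sigma_0=o(R)$, $\mathcal E_k\to1$. If also $\mu_0=o(R)$ and $R\to\infty$, the uniform design $\pi_0$ has efficiency $\{v_0/(v_0+\|\mu\|^2)\}^{1/2}+o(1)$.*

*(b) In Case II, put $r=\rho_E/(1-\rho_E)$. If $r\le1$, then $\mathcal E_k\ge\sqrt{2/e}>0.857$. If $r>1$, then $\mathcal E_k\le\sqrt r\,e^{(1-r)/2}$.*

*(c) In Case II with identical slope priors, $\mathcal E_k=1$ for $r\le1$ and $\mathcal E_k=\sqrt r\,e^{(1-r)/2}$ for $r>1$.*

An EW design aims almost every run at nearly the same value of $h$. In Case II, once the shared error has more variance than the run-to-run error, it is better to spread the runs over different values of $h$. The expected information cannot detect this, because it does not depend on the correlation between runs.

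## 6. Examples

**Example 6.1.** Take the main-effects model with slopes $U(0,3)$ and $\beta_0+1.5\alpha k\sim U(-3,3)$, where $0\le\alpha<1$. Then $m_E=(\alpha,\dots,\alpha)'$ and $r\to\alpha^2/(1-\alpha^2)$. Table 1 follows from Corollary 5.1(c). At $\alpha=0$, part (a) shows that the uniform design has limiting efficiency $1/2$.

*Table 1. Limiting Bayes efficiency of the symmetric EW D-optimal design*

| $\alpha$ | $\le1/\sqrt2$ | 0.80 | 0.90 | 0.95 |
|---|---|---|---|---|
| Efficiency | 1 | 0.904 | 0.404 | 0.049 |

**Example 6.2.** Outside our assumptions, the EW design can be unique and have efficiency tending to zero, with a prior arbitrarily close to $N(0,I)$. Let $f_0,\dots,f_k$ be the rows of a Hadamard matrix whose first column is all ones. Take the main-effects model with $\beta\sim N(0,\Sigma)$, where $\Sigma$ has eigenvectors $f_j$ and distinct eigenvalues $\lambda_j$ near $1$.

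With $L$ a logistic variable, put $b(v)=1/\nu_v(0)=\sqrt{2\pi v}/Ee^{-L^2/2v}$. Then $b''(v)=-\tfrac14\sqrt{2\pi}\,v^{-3/2}+O(v^{-5/2})$, so $b$ is strictly concave for large $v$. The numbers $a_j=\{f_j'f(x)/(k+1)\}^2$ sum to one. For large $k$, the uniform design $p_H$ on the Hadamard rows therefore satisfies
$$\frac{E\nu(\eta(x))\;f(x)'\{EM(p_H,\beta)\}^{-1}f(x)}{k+1}=\frac{\sum_ja_j\,b((k+1)\lambda_j)}{b\big((k+1)\sum_ja_j\lambda_j\big)}\le1,$$
with equality only at those rows. By the general equivalence theorem, every EW D-optimal design is supported on these $k+1$ points, and so equals $p_H$.

At $\Sigma=I$, Lemma S4 and the proof of Theorem 4.1(ii) give $\phi(p_H)-\phi(\pi_0)\to-\infty$; these two bounds do not use (A4). For each $k$ both values are continuous in $\Sigma$. Hence $\operatorname{eff}(p_H)\to0$ if $\Sigma$ approaches $I$ fast enough.

## 7. Discussion and Future Research

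For main-effects models with a few fixed types of prior, as in the first case of our motivating example, the results confirm the recommendation of Yang, Mandal and Majumdar (2016), provided that the EW design is taken to be symmetric. Two cautions apply. The design should not be thinned to $o(dR)$ settings, and the shared error should not dominate.

The results are asymptotic, and we have not assessed their accuracy for small $k$. The proofs use the bound $|\nu'|\le\nu$, which fails for the probit and log-log links. Dependent priors and interactions with nonzero prior means are not covered. Outside Theorem 5.1(iii), we do not know whether an exactly EW-optimal design attains $\mathcal E_k$.

## References

Atkinson, A. C., Donev, A. N. and Tobias, R. D. (2007). *Optimum Experimental Designs, with SAS*. Oxford University Press.

Blahut, R. E. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory* **18**, 460–473.

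Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27**, 1903–1921.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2012). Bounds for characteristic functions in terms of quantiles and entropy. *Electron. Commun. Probab.* **17**.

Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. *Ann. Statist.* **35**, 772–792.

Bu, X., Majumdar, D. and Yang, J. (2020). D-optimal designs for multinomial logistic models. *Ann. Statist.* **48**, 983–1000.

Chaloner, K. (1993). A note on optimal Bayesian design for nonlinear problems. *J. Statist. Plann. Inference* **37**, 229–235.

Chaloner, K. and Verdinelli, I. (1995). Bayesian experimental design: a review. *Statist. Sci.* **10**, 273–304.

Gotwalt, C. M., Jones, B. A. and Steinberg, D. M. (2009). Fast computation of designs robust to parameter uncertainty for nonlinear settings. *Technometrics* **51**, 88–95.

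Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lin, S., Huang, Y. and Yang, J. (2025). Expected weighted D-optimal designs for experiments with mixed factors. arXiv:2505.00629.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11**, 86–94.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307–358.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Waite, T. W. (2018). Singular prior distributions and ill-conditioning in Bayesian D-optimal design for several nonlinear models. *Statist. Sinica* **28**. arXiv:1506.02916.

Woods, D. C., Lewis, S. M., Eccleston, J. A. and Russell, K. G. (2006). Designs for generalized linear models with several variables and model uncertainty. *Technometrics* **48**, 284–292.

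Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. *Statist. Sinica* **26**, 385–411. arXiv:1109.5320.

---

# Supplementary Materials

## S1. Notation and standard facts

The letters $c,C$ denote positive constants, and $\Lambda$ a quantity bounded by a fixed power of $\log k$. All three may change from line to line. A quantity is *negligible* if it is $O(k^{-A})$ for every $A$. An event is *overwhelming* if its complement has negligible probability. Note that $d\le k^C$.

Let $Q_p$ be the distribution of $h(x)$ under $p$. We use three further terms.

- A vector $m$ is *admissible* if $\max|m_i|\le1-c$, $|h(m)|\le CR$, and $m=0$ when interactions are present.
- A distribution $Q$ is *anchored* if $Q([-CR,CR])\ge c$. A design $p$ is anchored if $Q_p$ is.
- A design $q$ is *diffuse* for $m$ if $\kappa(q):=2+\log\sum_xq(x)^2/\pi_m(x)\le\Lambda$.

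Besides the Berry–Esseen theorem, we use these known results.

**(F1)** Sums of independent log-concave variables are log-concave. If $W$ is log-concave with variance $\sigma^2$, its density is at most $1/\sigma$ and $P(|W-EW|>t\sigma)\le Ce^{-ct}$ (Lovász and Vempala (2007)). The density bound implies $|Ee^{iuW}|\le\exp\{-c\min(\sigma^2u^2,1)\}$ (Bobkov, Chistyakov and Götze (2012)).

**(F2)** An $L$-Lipschitz function $U$ of $(g_S/\sigma_S)_S$ satisfies $P(|U-EU|>tL)\le Ce^{-ct}$. This follows from the Poincaré inequality for log-concave laws on the line and its tensorization (Bobkov (1999), Ledoux (2001)).

**(F3)** Under $\pi_m$ with $\max|m_i|\le1-c$, a polynomial of degree $j$ satisfies $\|P\|_b\le(Cb)^{j/2}\|P\|_2$ for $b\ge2$ (O'Donnell (2014), Chapter 10). If changing $x_i$ changes $P$ by at most $b_i$, McDiarmid's inequality gives $\pi_m(|P-E_{\pi_m}P|>t)\le2\exp(-2t^2/\sum b_i^2)$.

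**(F4)** Take $n$ i.i.d. positive semidefinite matrices of order at most $d+1$, with norm at most $b$ and mean $\succeq\lambda I$. Their average is $\succeq(1-\delta)\lambda I$, except with probability at most $(d+1)\exp(-\delta^2n\lambda/2b)$ (Tropp (2012)).

For $v$ of order $R^2$, the definition of $\nu_v$ as a convolution gives
$$ce^{-Cy^2/R^2}\le R\nu_v(y)\le Ce^{-c|y|/R},\qquad R^2|\nu_v'(y)|\le C.\tag{S1}$$
By (F1), $\omega$ obeys the same bounds.

Write $H_Q(y)=\int\nu_{v_m}(y+t)Q(dt)$. For admissible $m$ and anchored $Q$,
$$|\log\{RH_Q(y)\}|\le C(1+y^2/R^2).\tag{S2}$$
Thus $\log\{RH_Q(Y_m)\}$ is uniformly integrable. Within this class, any change of $(m,Q)$ that alters $RH_Q(Y_m)$ by $o(1)$ in probability alters $J_m(Q)$ by $o(1)$. We call this *continuity of $J$*.

For admissible $m$, let $z(x)$ have entries $\prod_{i\in S}(x_i-m_i)/\sqrt{1-m_i^2}$. They are bounded, and orthonormal under $\pi_m$. We have $f=Tz$ for a triangular matrix $T$ with $\|T\|,\|T^{-1}\|\le k^C$. With $N(p,\beta)=E_p[\nu(\eta)zz']$,
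$$\phi(p)=\ell(m)+\frac{E\log|N(p,\beta)|}{d+1}.\tag{S3}$$
Finally, put $\bar w(x)=E\nu(\eta(x))$ and $D(x)=\|z(x)\|^2/(d+1)\le C$.

## S2. Lower bounds

In this section $m$ is admissible. Lemmas S1–S4 do not use (A4).

**Lemma S1.** *Suppose $a_0=0$, $|a_S|\le2$ and $v=\operatorname{Var}(g'a)\ge cR^2$. Then $\chi_a(u)=Ee^{iug'a}$ satisfies*
$$|\chi_a(u)|\le e^{-c\min(u^2R^2,\,k)},\qquad|\chi_a(u)-e^{-vu^2/2}|\le C|uR|^3/\sqrt k.$$
*Moreover, $\sup_y|E\nu(y+g'a)-\nu_v(y)|\le\Lambda/(R\sqrt k)$.*

**Proof.** Since $\sigma_S|a_S|\le C\varepsilon$, we have $\sum_S\min(\sigma_S^2a_S^2u^2,1)\ge cv\min(u^2,\varepsilon^{-2})$. With (F1) this gives the first bound. Replacing the $g_S$ by normal variables one at a time costs at most $C|u|^3\sum_{S\ne\emptyset}\sigma_S^3\le C|u|^3\varepsilon R^2$, which gives the second.

The transform $\hat\nu(u)=\pi u/\sinh(\pi u)$ is integrable and lies in $(0,1]$. The last claim follows by Fourier inversion, splitting the integral at $|u|=(\log k)/R$. ∎

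In particular, uniformly in $x$,
$$\bar w(x)=\omega(h(x))+o(1/R).\tag{S4}$$
For a unit vector $a$, (F3) gives $E_{\pi_m}(a'z)^4\le C$. By the Cauchy–Schwarz and Chebyshev inequalities, the set $\{|h|>C'R\}$ contributes at most $1/2$ to $E_{\pi_m}(a'z)^2=1$ when $C'$ is large. Outside that set $\bar w\ge c/R$. Hence
$$E_{\pi_m}[\bar wzz']\succeq(c/R)I.\tag{S5}$$

The next lemma adapts the level-$k$ inequalities of Boolean analysis (O'Donnell (2014), Chapter 9).

**Lemma S2.** *For every design $q$, with $\kappa=\kappa(q)$:*

*(a) $E_q|\sum_Sa_S\sigma_S(x_S-m_S)|\le C\varepsilon\sqrt\kappa$ for all unit vectors $a$;*

*(b) $\|E_qzz'-I\|_F^2\le\kappa^Cd/k$.*

**Proof.** Let $\kappa'$ be the exponent conjugate to $\kappa$. With norms taken under $\pi_m$, interpolation between $L^1$ and $L^2$ gives $\|q/\pi_m\|_{\kappa'}\le\|q/\pi_m\|_2^{2/\kappa}\le e$. By Hölder's inequality, $E_q|P|\le e\|P\|_\kappa$ for every function $P$.

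In (a), the sum has mean zero under $\pi_m$, and changing $x_i$ changes it by at most $b_i=2\sum_{S\ni i}|a_S|\sigma_S$. By Cauchy–Schwarz, (A2) and (A3), $\sum b_i^2\le C\varepsilon^2$. So its $L^\kappa$ norm is at most $C\varepsilon\sqrt\kappa$.

For (b), take a symmetric matrix $A$ with $\|A\|_F=1$, and put $P=z'Az-\operatorname{tr}A$. We claim $\|P\|_2^2\le Cd/k$. For the main-effects model this holds because the $z_i$ are independent, centred and bounded. For $m=0$,
$$P=\sum_{U\ne\emptyset}x_U\sum_{S\triangle S'=U}A_{SS'}.$$
A fixed $i\in U$ lies in exactly one of $S,S'$, and that set determines the other. So the inner sum has at most $2C_0d/k$ terms, and Cauchy–Schwarz proves the claim. Since $P$ has bounded degree, (F3) gives $|E_qP|^2\le\kappa^Cd/k$. Take the supremum over $A$. ∎

**Lemma S3.** *Let $q$ be diffuse and anchored. Put $H=H_{Q_q}$ and*
$$F(y)=E_q\,\nu\big(y+h(x)+g'\{f(x)-f(m)\}\big).$$
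*With overwhelming probability, (a) $\sup_y|F(y)-H(y)|\le\Lambda/(R\sqrt k)$, and (b) $F(y)\ge e^{-\Lambda}$ for all $y\in\mathcal I$.*

**Proof.** (a) Put $a(x)=f(x)-f(m)$ and
$$\Gamma(u)=E_qe^{iu\{h(x)+g'a(x)\}},\qquad\Gamma_0(u)=e^{-v_mu^2/2}E_qe^{iuh(x)}.$$
Fourier inversion gives $\sup|F-H|\le\int\hat\nu\,|\Gamma-\Gamma_0|\,du$.

Consider $\operatorname{Var}(g'a(x))$ and $\operatorname{Var}(g'\{f(x)-f(\tilde x)\})$ as functions of independent $x,\tilde x\sim\pi_m$. Their means are $v_m$ and $2v_m$, and one coordinate changes them by at most $C\varepsilon^2$. Also $q(B)\le e^{\kappa(q)/2}\pi_m(B)^{1/2}$ for every set $B$, and similarly for pairs. By (F3), both variances are within $\Lambda R^2/\sqrt k$ of these means outside a set of negligible $q\otimes q$ measure.

For $|u|\le(\log k)/R$, Lemma S1 now gives $|E\Gamma(u)-\Gamma_0(u)|\le\Lambda/\sqrt k$. By Lemma S2(a), $\Gamma(u)$ is a Lipschitz function of $(g_S/\sigma_S)$ with constant $C|u|\varepsilon\sqrt{\kappa(q)}\le\Lambda/\sqrt k$. The integral over this range of $u$ therefore has mean and Lipschitz constant at most $\Lambda/(R\sqrt k)$, and (F2) applies to it.

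For larger $|u|$, both $\Gamma_0(u)$ and
$$E|\Gamma(u)|^2\le E_{q\otimes q}|\chi_{f(x)-f(\tilde x)}(u)|$$
are negligible, uniformly in $u$. Markov's inequality completes (a).

(b) Fix $y\in\mathcal I$. We first show $EF(y)\ge e^{-\Lambda}$. Take $x$ with $|h(x)|\le CR$ and put $b=y+h(x)$. The sum $g'a(x)$ has variance of order $R^2$, and each term has variance at most $CR^2/k$. Split it into $K=\lceil\log^4k\rceil$ independent blocks $W_j$ with variances of order $R^2/K$.

Since $|b|/K\le CR/\sqrt K$, the Berry–Esseen theorem gives $P(|W_j+b/K|\le C'\varepsilon)\ge k^{-1/2}$ for a large constant $C'$. Hence $|b+g'a(x)|\le C'K$ with probability at least $k^{-K/2}$. As $\nu(\eta)\ge e^{-|\eta|}/4$ and $q$ is anchored, $EF(y)\ge e^{-\Lambda}$. Because $F\le1$, it follows that $P(F(y)\ge e^{-\Lambda})\ge e^{-\Lambda}$.

Let $\tilde q(x)=q(x)\nu(y+h(x)+g'a(x))/F(y)$ and $U=\kappa(q)-2\log F(y)$, so that $\kappa(\tilde q)\le U$. Since $|\nu'|\le\nu$, Lemma S2(a) applied to $\tilde q$ bounds the gradient of $U$ with respect to $(g_S/\sigma_S)$ by $C\varepsilon\sqrt U$. Thus $\sqrt U$ is $C$-Lipschitz.

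We have shown $P(\sqrt U\le\Lambda)\ge e^{-\Lambda}$. So (F2) gives first $E\sqrt U\le\Lambda$, and then $U\le\Lambda$ with overwhelming probability. Take a union bound over the integers in $\mathcal I$, and use that $\log F$ is 1-Lipschitz in $y$. ∎

**Lemma S4.** *Let $q$ be diffuse and anchored. If $p\ge(1-o(1))q$ pointwise and $EM(p,\beta)\succeq k^{-C}I$, then*
$$\phi(p)\ge\ell(m)+J_m(Q_q)-o(1).$$

**Proof.** Write $F=F(Y_m)=E_q\nu(\eta)$. With overwhelming probability, $Y_m\in\mathcal I$ and the conclusions of Lemma S3 hold. Then $\tilde q=q\nu(\eta)/F$ is diffuse and $N(q,\beta)=F\,E_{\tilde q}zz'$. By Lemma S2(b), all but $\Lambda d/k$ eigenvalues of $N(q,\beta)$ are at least $(1-1/\log k)F$. So, with overwhelming probability,
$$\text{all but }\Lambda d/k\text{ eigenvalues of }N(p,\beta)\text{ are at least }(1-o(1))F.\tag{S6}$$
This is the only use of the hypothesis $p\ge(1-o(1))q$.

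To bound the remaining eigenvalues, let $B=\{x:|\eta(x)|>2R\log^2k\}$. By (F1), $\bar w(x)$ is negligible if $|h(x)|>R\log^2k$, and $P(x\in B)$ is negligible otherwise. Hence $E\,E_p[\bar w1_B]$ is negligible. With overwhelming probability, therefore,
$$E_p[1_{B^c}ff']\succeq EM(p,\beta)-E_p[\bar w1_Bff']\succeq\tfrac12k^{-C}I,$$
which gives $N(p,\beta)\succeq e^{-\Lambda R}I$. The exceptional eigenvalues in (S6) thus lower (S3) by at most $\Lambda R/k=o(1)$.

Let $\Omega$ be the intersection of these overwhelming events. We always have $N(p,\beta)\succeq k^{-C}e^{-\|\beta\|_1}I$, and $E\|\beta\|_1^2\le k^C$. By Cauchy–Schwarz, $\Omega^c$ lowers (S3) by at most $o(1)$. Since $\log F\le0$,
$$\phi(p)\ge\ell(m)+E[1_\Omega\log F]-o(1).$$

If $|Y_m|\le R\log^{1/3}k$, then $RH(Y_m)\ge k^{-o(1)}$ by (S2), so $F/H(Y_m)\to1$ uniformly on this part of $\Omega$. The rest of $\Omega$ has probability at most $C\exp(-c\log^{1/3}k)$, and $\log F\ge-\Lambda$ there. As $\log H\le0$, we obtain $E[1_\Omega\log F]\ge E\log H(Y_m)-o(1)$. ∎

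**Lemma S5.** *Let $Q$ be anchored and $q=q(m,Q)$. Then $q$ is diffuse and anchored,*
$$E_q[\bar wzz']\succeq\frac{I}{\Lambda R},\qquad\inf_{y\in\mathcal I}H_{Q_q}(y)\ge\frac1{\Lambda R},\tag{S7}$$
*and $\phi(q)\ge\ell(m)+J_m(Q)-o(1)$. Step 4 accepts with probability at least $c/\log k$.*

**Proof.** By (A3) and (A4), $\|\mu\|$ is of order $R$. For $t\in\mathcal I$, each coordinate of $m(t)-m$ is therefore $O(k^{-1/2}\log^2k)$. Under $\pi_{m(t)}$, $h$ has mean $t$, variance of order $R^2$, and independent summands bounded by $C\varepsilon$. The Berry–Esseen theorem gives the acceptance probability.

Next,
$$\sum_x\frac{\pi_{m(t)}(x)^2}{\pi_m(x)}=\prod_i\Big\{1+\frac{(m_i(t)-m_i)^2}{1-m_i^2}\Big\}\le e^{C\log^4k}.$$
Conditioning in Step 4 multiplies this sum by at most $C\log^2k$. The sum is convex in the design, so the mixture $q$ is diffuse.

Step 1 and (S5) give the first bound in (S7). The uniform draw in Step 2 and (S1) give the second. With probability $1-o(1)$, $h(x)$ is within $o(R)$ of the clipped draw from $Q$. So $q$ is anchored, and $J_m(Q_q)=J_m(Q)+o(1)$ by (S1) and continuity of $J$. Apply Lemma S4 with $p=q$. ∎

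## S3. Upper bounds

**Lemma S6.** *In Case I, $\phi(p)\le\sup J_0+o(1)$ for all designs, and $\phi(p)\le J_0(Q_p)+o(1)$ for anchored designs.*

**Proof.** The inequality of arithmetic and geometric means gives $|M|^{1/(d+1)}\le E_p\nu(\eta)$. By Jensen's inequality given $g_0$, and Lemma S1,
$$\phi(p)\le E\log\{H_{Q_p}(g_0)+o(1/R)\}.$$
For anchored $p$, (S2) shows that the right side is $J_0(Q_p)+o(1)$. In general, fix $\delta\in(0,1)$. The mixture $Q'$ that gives weight $1-\delta$ to $Q_p$ and weight $\delta$ to the origin is anchored, and $H_{Q_p}\le H_{Q'}/(1-\delta)$. Thus $\phi(p)\le\sup J_0-\log(1-\delta)+o(1)$. Let $\delta\to0$. ∎

The next two lemmas concern Case II. Given $m$, put
$$\rho=\rho_m,\qquad s(x)=h(x)/\tau,\qquad\gamma(x)=\Big(\sigma_0^2+\sum_i\sigma_i^2m_ix_i\Big)\Big/\tau^2.$$
The variables $\xi=\{\eta(x)-h(x)\}/\tau$ and $\zeta=Y_m/\tau$ have variances $1$ and $\rho$, and covariance $\gamma$.

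**Lemma S7.** *The vectors $m_B$ and $m_E$ exist, are admissible, and satisfy (1). For $m_E$, $a=0$. For $m_B$, $a=\rho/(2V^2)$ with $V=\max\{\rho,1-\rho\}$. At either vector,*
$$D(x)=1+2a\{\gamma(x)-\rho\}+O(|s(x)|/\sqrt k).\tag{S8}$$

**Proof.** The constraint set is nonempty by (A4). The maxima are attained because $G_B$ is bounded and $\ell\to-\infty$ at the boundary of the cube. The function $G_B$ is continuously differentiable, with $G_B'=-\rho/(2V^2)\in[-1,0]$. Equation (1) is the Lagrange condition.

By (1), $m_i$ has the sign of $\lambda\mu_i$, so $h(m)=0$ gives $|\mu_0|=\sum|\mu_i||m_i|$. Equation (1) also gives $|\lambda||\mu_i|(1-|m_i|)\le C\varepsilon$. Summing over $i$ and using (A4), we get $|\lambda|\le C$. Then $|m_i|/(1-m_i^2)\le C$, which proves admissibility.

Finally, $x_i^2=1$ gives
$$D(x)=1-\frac2{k+1}\sum_i\frac{m_i(x_i-m_i)}{1-m_i^2}.$$
Substituting (1) turns the right side into $1+2a(\gamma-\rho)-2\lambda h(x)/\{(k+1)\varepsilon\}$. ∎

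Let $n_V$ be the $N(0,V)$ density and $Z$ a standard normal variable.

**Lemma S8.** *Let $m$ be admissible and $c\le V\le1$. For $\delta>0$, put $\theta=1/(n_V+\delta)$ and*
$$K_\delta(s,\gamma)=n_1(s)\,E\theta\big(-\gamma s+\sqrt{\rho-\gamma^2}\,Z\big).$$
*If $E_p[D\,K_\delta(s,\gamma)]\le1+o(1)$ for every fixed $\delta$, then*
$$\phi(p)\le-\tfrac12\log(2\pi\tau^2)+\ell(m)+G(\rho,V)+o(1).$$

**Proof.** We first show that, for fixed $\delta$ and uniformly in $x$,
$$\tau E[\nu(\eta(x))\theta(\zeta)]=K_\delta(s(x),\gamma(x))+o(1).\tag{S9}$$
The function $\theta-1/\delta$ is a Schwartz function, uniformly in $V$, and $\tau\bar w\le C$. By Fourier inversion and dominated convergence, it suffices to prove (S9) with $\theta(y)$ replaced by $e^{iwy}$, for each fixed $w$. The left side is then
$$\frac1{2\pi}\int\hat\nu(u/\tau)\,e^{ius}\,Ee^{i(u\xi+w\zeta)}\,du.$$

For bounded $u$, we have $\hat\nu(u/\tau)\to1$, and the characteristic function is $\exp\{-(u^2+2\gamma uw+\rho w^2)/2\}+o(1)$. This follows by replacing the slopes with normal variables as in Lemma S1, since $g_0$ is normal or has standard deviation $o(\tau)$.

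For $|u|>2|w|$, apply Lemma S1 with $a_i=x_i+wm_i/u$. It bounds the characteristic function by $e^{-c\min(u^2,k)}$, and the normal one is at most $e^{-cu^2}$. Since $\int\hat\nu(u/\tau)\,du\le C\tau$, large $|u|$ contribute uniformly little. So the integral equals its normal counterpart up to $o(1)$. That counterpart is $n_1(s)E[e^{iw\zeta}\mid\xi=-s]$ for a normal pair $(\xi,\zeta)$, which proves (S9).

Now $|N|^{1/(k+1)}\le E_p[\nu(\eta)D]$. Multiply and divide by $\tau\theta(\zeta)$, and apply Jensen's inequality in (S3):
$$\phi(p)\le\ell(m)-\log\tau+E\log\{n_V(\zeta)+\delta\}+\log E_p\big[D\,\tau E\{\nu(\eta)\theta(\zeta)\}\big].$$
The last term is at most $o(1)$. As $\delta\to0$, the third term tends to $E\log n_V(\zeta)=-\frac12\log(2\pi)+G(\rho,V)$, uniformly in $k$ by (F1). ∎

## S4. Proofs of the theorems

**Proof of Theorems 3.1 and 3.3 in Case I.** The vector $m=0$ is admissible. If $J_0(Q)\ge\sup J_0-1$, then Jensen's inequality gives
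$$\log\int\omega\,dQ\ge J_0(Q)\ge J_0(\delta_0)-1\ge-\log R-C.$$
By (S1) for $\omega$, such a $Q$ is anchored. Lemmas S5 and S6 now give matching bounds. ∎

**Proof of Theorems 3.2 and 3.3 in Case II.** Let $m$ be admissible and $1-\rho\le V\le1$. For $Q=N(0,(V-1+\rho)\tau^2)$ we have $H_Q=\nu_{V\tau^2}$. As $\tau\to\infty$, $\tau H_Q(\tau y)-n_V(y)\to0$ uniformly in $y$. By (S2),
$$J_m(Q)=-\tfrac12\log(2\pi\tau^2)+G(\rho,V)+o(1).\tag{S10}$$
Take $m=m_B$ and $V=\max\{\rho,1-\rho\}$. By Lemma S5, the design of Theorem 3.3 reaches the value in Theorem 3.2. It remains to verify the hypothesis of Lemma S8 for every design.

Both possible values of $V$ satisfy $V^2=V-\rho+\rho^2$. The main term of (S8) is therefore
$$D_0=\frac{V-\rho+\rho\gamma}{V^2}.$$
Since $K_\delta\le n_1(s)/\delta$, we have $DK_\delta=D_0K_\delta+o(1)$ uniformly in $x$. If $D_0\le0$ there is nothing to prove.

Otherwise $\Delta:=V-\rho+\gamma^2>0$. Use $\theta\le1/n_V$ and evaluate the normal integral. As $\gamma^2\le\Delta$,
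$$K_\delta\le\frac V{\sqrt\Delta}\exp\Big\{\frac{\gamma^2s^2}{2\Delta}-\frac{s^2}2\Big\}\le\frac V{\sqrt\Delta}.$$
The Cauchy–Schwarz inequality for $(\sqrt{V-\rho},\rho)$ and $(\sqrt{V-\rho},\gamma)$ gives $D_0\le\sqrt\Delta/V$. Hence $D_0K_\delta\le1$ at every design point. ∎

**Proof of Theorem 4.1.** (i) Let $\hat p$ be the empirical distribution of the draws from $q$. We have $\|z\|^2\le Cd$. By (S7) and (F4), if $A$ is large then $EM(\hat p,\beta)\succeq k^{-C}I$ with probability tending to one.

For $\beta$ in an overwhelming set, Lemma S3(a) and (S7) give $F\ge1/(\Lambda R)$. As in Lemma S4, the quadratic form of $N(q,\beta)$ is then at least $(1-1/\log k)F$ on the unit vectors of a subspace of codimension at most $\Lambda d/k$. Fix such a $\beta$, and apply (F4) on this subspace with $\delta=1/\log k$.

For large $A$, it follows that (S6) fails for $\hat p$ with negligible joint probability over $\beta$ and the sample. By Fubini's theorem and Markov's inequality, (S6) has overwhelming prior probability for all samples outside a set of vanishing probability. The rest of the proof of Lemma S4 gives $\phi(\hat p)\ge\ell(m)+J_m(Q_q)-o(1)=\phi^*-o(1)$.

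(ii) Fix $L>0$ and write $M=M_1+M_2$, where $M_1$ collects the support points with $|\eta(x)|\le L$. The density of $\eta(x)$ is at most $C/R$. Hence
$$E\operatorname{rank}M_1=o(d),\qquad E\operatorname{tr}(RM_2)\le Cde^{-L},\qquad E\operatorname{tr}(RM)\le Cd.$$
At most $\operatorname{rank}M_1+\operatorname{tr}(RM_2)/\delta$ eigenvalues of $RM$ exceed $\delta$. Since $L$ is arbitrary, a uniformly chosen eigenvalue of $RM$ tends to zero in probability. Its mean is bounded, so its expected logarithm, which is $\phi(p)+\log R$, tends to $-\infty$. Finally, $\phi^*\ge-\log R-C$ by Theorems 3.1 and 3.2. ∎

**Proof of Theorem 5.1.** Take $m=m_E$, and put $\phi_E=\ell(m_E)+J_{m_E}(\delta_{t_E})$.

*Step 1: the mode.* The function $R\omega(R\,\cdot)$ is the density of a log-concave variable with bounded second moment plus an independent normal variable with variance of order one. Every subsequence has a further subsequence along which it converges uniformly to a density of the same form. Such a density is analytic and log-concave, so it has a unique mode. Consequently $|t_E|\le CR$, and
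$$\omega(t_k)/\omega(t_E)\to1\quad\text{implies}\quad t_k-t_E=o(R).\tag{S11}$$
In Case II the limits are centred normal densities, so $t_E=o(R)$. By Theorems 3.1 and 3.2, and (S10) with $V=1-\rho_E$, we have $\log\mathcal E_k=\phi_E-\phi^*+o(1)$ in both cases.

*Step 2: the EW optimum.* In Case I, $D=1$. In Case II, $D=1+O(|s|/\sqrt k)$ by (S8). So (S1) and (S4) give $\bar wD=\omega(h)+o(1/R)$ uniformly in $x$. With $\bar N_p=E_p[\bar wzz']/\omega(t_E)$,
$$\psi(p)=\ell(m_E)+\log\omega(t_E)+\frac{\log|\bar N_p|}{d+1},\qquad\frac{\operatorname{tr}\bar N_p}{d+1}=\frac{E_p\omega(h)}{\omega(t_E)}+o(1)\le1+o(1).\tag{S12}$$

For $q=q(m_E,\delta_{t_E})$, we have $E_q\bar w/\omega(t_E)\to1$, and the design proportional to $q\bar w$ is diffuse. By Lemma S2(b), all but $\Lambda d/k$ eigenvalues of $\bar N_q$ are $1+o(1)$. The rest are at least $1/\Lambda$ by (S7). Hence both $\psi(q)$ and $\psi^*$ equal $\ell(m_E)+\log\omega(t_E)+o(1)$.

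*Step 3: nearly optimal designs.* Suppose $\psi(p)\ge\psi^*-o(1)$. By (S12), the arithmetic and geometric means of the eigenvalues of $\bar N_p$ both tend to one. By (S11),
$$\{h(x)-t_E\}/R\to0\quad\text{in }p\text{-probability}.\tag{S13}$$
The average of $\lambda-1-\log\lambda$ over these eigenvalues tends to zero, so $\|\bar N_p\|=o(d)$. In the main-effects model, for uniformly bounded numbers $b_i$, this gives
$$E_p\Big[\frac{\bar w}{\omega(t_E)}\Big\{\sum_ib_i(x_i-m_i)\Big\}^2\Big]=o(k^2).$$
Since $\bar w/\omega(t_E)\to1$ in $p$-probability,
$$\frac1k\sum_ib_i(x_i-m_i)\to0\quad\text{in }p\text{-probability}.\tag{S14}$$

*Step 4: parts (i) and (ii).* In Case I, Lemma S6, (S13) and continuity of $J$ give $\phi(p)\le\phi_E+o(1)$.

In Case II, (S13) and (S14) give $s\to0$, $\gamma-\rho\to0$ and $D\to1$ in $p$-probability. Take $V=1-\rho$ in Lemma S8. For fixed $\delta$, the functions $K_\delta$ are uniformly bounded and equicontinuous, and
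$$K_\delta(0,\rho)\le\sqrt{1-\rho}\;Ee^{\rho Z^2/2}=1.$$
So again $\phi(p)\le\phi_E+o(1)$. This proves (i). Part (ii) follows from (i), Step 2 and Lemma S5.

*Step 5: part (iii).* An invariant design $p$ is a mixture of uniform designs $q_y$ on orbits. Here $y$ is the mean vector of the orbit, and $h=h(y)$ on that orbit. Both $y$ and $m_E$ are constant within classes. By (S13) and (S14), there is a sequence $\epsilon_k\to0$ with $\epsilon_k\ge1/k$ such that the orbits with
$$\|y-m_E\|_\infty\le\epsilon_k,\qquad|h(y)-t_E|\le\epsilon_kR$$
carry mass at least $1-\epsilon_k$. Call these orbits good.

A good $y$ is admissible. The design $q_y$ is $\pi_y$ conditioned on each class count being equal to its mean. An integer mean of a binomial variable is a mode, so this event has probability at least $(k+1)^{-C_0}$. Thus $q_y$ is diffuse for $y$, and it is anchored.

The general equivalence theorem gives $\bar w(x)f(x)f(x)'\preceq(k+1)EM(p,\beta)$ for all $x$. Averaging over $\pi_{m_E}$ and using (S5), we get $EM(p,\beta)\succeq k^{-C}I$. So Lemma S4 applies to $p_y=(1-\epsilon_k)q_y+\epsilon_kp$. With continuity of $J$, it gives
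$$\phi(p_y)\ge\ell(y)+J_y(\delta_{h(y)})-o(1)=\phi_E-o(1)$$
uniformly over good $y$.

Finally, $p$ dominates $(1-\epsilon_k)$ times a mixture of the good $p_y$. Monotonicity and concavity of the log-determinant give $\phi(p)\ge\phi_E-o(1)$. Together with (i), this proves (iii). ∎

**Proof of Corollary 5.1.** (a) If $\sigma_0=o(R)$, then $J_0(\delta_{t_E})=\log\omega(t_E)+o(1)$. Jensen's inequality gives $J_0(Q)\le\log\omega(t_E)$ for all $Q$. Hence $\mathcal E_k\to1$.

Lemmas S4 and S6, with (S5), give $\phi(\pi_0)=J_0(Q_{\pi_0})+o(1)$. Under the additional assumptions, the central limit theorem for $h$ shows that this equals $-\frac12\log\{2\pi(v_0+\|\mu\|^2)\}+o(1)$, while $\phi^*=-\frac12\log(2\pi v_0)+o(1)$.

(b) We have $\ell(m_E)\ge\ell(m_B)$ and $G_B\le0$, and $G(\rho,1-\rho)$ is decreasing. For $r\le1$, therefore, $\log\mathcal E_k\ge G(\frac12,\frac12)=\frac12\log(2/e)$. For $r>1$, the definition of $m_B$ gives
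$$\log\mathcal E_k\le G(\rho_E,1-\rho_E)-G_B(\rho_E)=\tfrac12(\log r+1-r).$$

(c) With identical slope priors, (1) is the same equation for all $i$, and its left side is strictly increasing in $m_i$. So $m_B$ and $m_E$ are constant vectors, and the constraint $h(m)=0$ makes them equal. Thus $\log\mathcal E_k=G(\rho_E,1-\rho_E)-G_B(\rho_E)$. This is $0$ for $r\le1$ and $\frac12(\log r+1-r)$ for $r>1$. ∎
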